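# HOW MUCH OF A NEURON FITS ON ONE FOURIER LEVEL?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a network with a random hidden layer learns a size $k$ parity, its speed is set by the Fourier weight that the hidden units have on level $k$. For sign units with Boolean weights this weight has order $k^{-3/2}$. We ask how large it can be when the weights and the bias are arbitrary. The answer is $\Theta(\log k/k)$. This order is attained by weights in $\{0,1,2\}$, while weights in $\{0,\pm1\}$ give only $\Theta(1/k)$. For a ReLU unit with a unit weight vector the answer is $\Theta(\log k/k^2)$. More generally, the largest weight of a linear threshold function on the levels $k,\dots,k+\ell-1$ is
$$\Theta\Big(\frac{\ell}{k}\log\Big(1+\frac{\sqrt k}{\ell}\Big)\Big)$$
for all $k,\ell\ge1$. This is a sharp local form of Peres's tail bound $O(k^{-1/2})$, which to our knowledge was the best available bound even for one level. As a consequence, at a fixed normalized learning rate, the best hidden layer of threshold units learns size $k$ parities on the hinge loss in $\Theta\big(\binom nk k/\log k\big)$ iterations.

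## 1 INTRODUCTION

The paper *Learning Boolean functions with neural networks* (Anonymous, n.d.) trains the output layer of a network whose hidden weights are drawn from $\{-1,1\}^n$. Its guarantees depend on one number, the magnitude $\alpha$ of a hidden unit's Fourier coefficient on the target parity. Each step on the hinge loss lowers the loss by about $\alpha^2$. For a parity of size $k$ we have $\alpha^2=W^k/\binom nk$, where $W^k$ is the unit's Fourier weight on level $k$.

The denominator is the price of not knowing which parity is the target. The numerator depends on the choice of neuron, and Boolean weights are only one choice. So which neuron has the most weight on level $k$, and how much does it have?

Classical results leave a polynomial gap. Majority on many bits has $W^k\asymp k^{-3/2}$ for odd $k$. Majority on exactly $k$ bits has $W^k\asymp 1/k$. In the other direction, Peres's noise stability theorem gives $W^k=O(k^{-1/2})$ for every linear threshold function. That theorem bounds the whole tail beyond level $k$, and does not say whether one level can hold most of the tail.

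We close the gap, and neither end is correct: the maximum has order $\log k/k$. The logarithm comes from arithmetic. An extremal unit has $k$ odd weights, together with even weights of about the same total variance. Our main work is the matching upper bound for arbitrary real weights, in any dimension and with any bias. The proof gives the sharp order for every window of consecutive levels. In particular, a window needs length of order $\sqrt k$ before it can hold weight comparable to Peres's bound. We then deduce the sharp bound for ReLU units, and the optimal iteration count for the training procedure above.

## 2 RELATED WORK

Benjamini et al. (1999) proved that linear threshold functions are uniformly noise stable, and Peres (2004) found the optimal exponent. Results on individual levels mostly give lower bounds. The minimum weight on levels zero and one is studied by Gotsman & Linial (1994), De et al. (2016) and Fang & Wang (2026). Keller & Klein (2019) show that strongly biased halfspaces attain the level-$k$ inequality up to a factor depending on $k$. In contrast, we maximize over all halfspaces, and the dependence on $k$ is the object of study.

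Several works relate parity learning to the spectrum of a neuron. Barak et al. (2022) use the coefficients of majority, and Edelman et al. (2023) use sparse weights of equal size. Abbe et al. (2024) compare Boolean and perturbed weights on almost full parities. Shoshani & Shamir (2025) prove that a fixed high-degree coefficient is exponentially small for typical Gaussian weights. They also observe that little is known about such coefficients outside the majority case. We know of no earlier bound $o(k^{-1/2})$ for all halfspaces, and no earlier example with $kW^k\to\infty$.

Our tools come from Littlewood–Offord theory. The use of characteristic functions and Hölder's inequality goes back to Esseen (1966) and Halász (1977). The principle that concentration forces arithmetic structure is due to Tao & Vu (2009) and Rudelson & Vershynin (2008). The return time in Appendix A.1 is a version of the least common denominator with logarithmic threshold of Vershynin (2014). Splitting sorted weights into a head and a tail follows Servedio (2007). What we add is a bound on a window of levels by a product of two concentration estimates, and a way to sum it over all scales without loss.

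## 3 PRELIMINARIES AND SETTING

Norms and inner products of functions refer to the uniform measure on $\{-1,1\}^n$, and functions may be complex valued. The letters $c,C$ denote positive absolute constants, and $\asymp$ means equality up to such constants. We write $\chi_S(x)=\prod_{j\in S}x_j$ and $\widehat f(S)=\langle f,\chi_S\rangle$. For a set $A$ of levels, put
$$P_Af=\sum_{|S|\in A}\widehat f(S)\chi_S,\qquad W^A[f]=\|P_Af\|^2,\qquad W^k=W^{\{k\}}.$$
A *threshold unit* is a function $\operatorname{sign}(w\cdot x-\theta)$ with $w\in\mathbb R^n$ and $\theta\in\mathbb R$, where $\operatorname{sign}(0)=1$. Suprema over units range over all dimensions. Define
$$\Phi(k,\ell)=\frac\ell k\log\Big(1+\frac{\sqrt k}\ell\Big).$$
This increases with $\ell$ and is at most $k^{-1/2}$. It has order $k^{-1/2}$ for $\ell\ge\sqrt k$, and $\Phi(k,1)\asymp\log(k+1)/k$.

**Fact 3.1** (Peres, 2004). *Flipping each input bit independently with probability $\delta\le1/2$ changes a threshold unit $f$ with probability at most $2\sqrt\delta$. Consequently $\sum_{j\ge k}W^j[f]\le Ck^{-1/2}$.*

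Fact 3.2(3) of Anonymous (n.d.) prints the exponent $-1/2$ for a single level of majority. The correct exponent is $-3/2$ (O'Donnell, 2021, Section 5.3). The $n^{O(k)}$ bounds of that paper are unaffected.

**Fact 3.2** (Platonov's local limit theorem; see Pitman, 1997). *If $B$ is a sum of independent Bernoulli variables and has variance $v>0$, then for every integer $j$,*
$$\Big|\Pr[B=j]-(2\pi v)^{-1/2}e^{-(j-\mathbb EB)^2/2v}\Big|\le C/v.$$

**Fact 3.3.** *For $a\in\mathbb R^n$, let $B_a$ be a sum of independent Bernoulli variables with means $\sin^2a_j$. Then $W^A[e^{ia\cdot x}]=\Pr[B_a\in A]$.*

*Proof.* Expand $e^{ia\cdot x}=\prod_j(\cos a_j+ix_j\sin a_j)$. □

### 3.1 TRAINING PROCEDURES

Fix hidden units $\sigma_1,\dots,\sigma_m$, a training set $X$ and a target $g$. The network at iteration $i$ is $f_i=\frac1m\sum_ua_i(u)\sigma_u$, where $a_0=0$ and
$$a_{i+1}(u)=a_i(u)+\frac1{|X|}\sum_{x\in X}r_i(x)\sigma_u(x).\tag{1}$$
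Here $r_i=g-f_i$ for the mean squared loss, and $r_i=\mathbf 1(gf_i\le1)g$ for the hinge loss. These are the updates and learning rates of Anonymous (n.d.), with the output weights multiplied by $m$.

## 4 RESULTS

We begin with a single level.

**Theorem 4.1.** *For every $k\ge2$,*
$$\sup_{w,\theta}W^k[\operatorname{sign}(w\cdot x-\theta)]\asymp\frac{\log k}k,\qquad \sup_{\|w\|_2=1,\ \theta}W^k[\operatorname{ReLU}(w\cdot x-\theta)]\asymp\frac{\log k}{k^2}.$$

*Proof.* The first statement is Theorem 4.5 with $\ell=1$. For the second, let $f=\operatorname{ReLU}(w\cdot x-\theta)$ with $w_j\ge0$, and put $\partial_jf=\frac12(f|_{x_j=1}-f|_{x_j=-1})$. Then
$$\partial_jf=\frac12\int_{-w_j}^{w_j}\mathbf 1\Big(y+\sum_{l\ne j}w_lx_l\ge\theta\Big)dy.$$
Theorem 4.5 and the triangle inequality give $W^{k-1}[\partial_jf]\le Cw_j^2\log k/k$. The upper bound follows from $kW^k[f]=\sum_jW^{k-1}[\partial_jf]$. The lower bound follows from Example 4.4 for large $k$, and from $\operatorname{ReLU}(x_1+\dots+x_k-k+1)$ for bounded $k$. □

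This determines how much can be gained by redesigning the hidden layer.

**Theorem 4.2.** *Let $k$ be sufficiently large and $n\ge2k$.*

*1.) Fix any threshold units and any training set, and draw $S$ uniformly among sets of size $k$. Suppose that $t$ steps of (1) on $g=\chi_S$ give expected population loss at most $1/4$, for either loss. Then*
$$t\ge c\binom nk\frac k{\log k}.$$
*If all hidden weights lie in $\{0,\pm1\}$, then $t\ge c\binom nkk$. If they lie in $\{\pm1\}$, then $t\ge c\binom nkk^{3/2}$.*

*2.) There is a distribution on threshold units with weights in $\{0,\pm1,\pm2\}$, depending only on $n$ and $k$, with the following property. Let $|S|=k$ and $\epsilon,\delta\in(0,1)$. Draw $m\ge C\binom nk^2k^2\epsilon^{-2}(n+\log(1/\delta))$ units and $m$ uniform samples independently. With probability at least $1-\delta$, hinge loss training on $\chi_S$ reaches population loss at most $\epsilon$ within $C\binom nkk/\log k$ iterations.*

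*Proof.* See Appendix A.3. □

The next two examples, verified in Appendix A.2, show that the logarithm needs weights of two different sizes, and that two sizes suffice.

**Example 4.3.** *Suppose $w\in\{0,\pm1\}^n$ has $s\ge k$ nonzero entries. For every $\theta$,*
$$W^k[\operatorname{sign}(w\cdot x-\theta)]\le Ck^{-3/2}\sqrt{\frac s{s-k+1}}\le\frac Ck.$$
*The order $1/k$ is attained when $s=k$ and $\theta=0$.*

**Example 4.4.** *Let $H_k=x_1+\dots+x_k+2(x_{k+1}+\dots+x_{k+\lfloor k/4\rfloor})$, and let $b\in\{0,1\}$ have the parity of $k$. For large $k$, both $\operatorname{sign}(H_k)$ and $\operatorname{ReLU}(H_k+b)$ have $W^k\ge c\log k/k$. Their weight vector has squared norm at most $2k$.*

Our main theorem treats every window of levels.

**Theorem 4.5.** *For all integers $k,\ell\ge1$,*
$$\sup_{w,\theta}\ \sum_{j=k}^{k+\ell-1}W^j[\operatorname{sign}(w\cdot x-\theta)]\asymp\frac\ell k\log\Big(1+\frac{\sqrt k}\ell\Big).$$

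*Proof.* See Appendix A.1 for the upper bound and Appendix A.2 for the lower bound. □

**Remark 4.6.** A monotone function of $w\cdot x$ with values in $[-1,1]$ is a convex combination of threshold units. So the upper bound also holds for sigmoid and tanh units, whatever the scale of their weights.

The idea of the upper bound is as follows. Projection onto a window is an average of noise operators with complex parameter $e^{2i\varphi}$. Between two waves $e^{ia\cdot x}$ and $e^{ib\cdot x}$, such an operator is small unless both $a-b$ and $a+b$ are close to $\pi\mathbb Z^n$. When $a$ and $b$ are independent copies of a Gaussian vector, these two conditions are independent. Each contributes a Littlewood–Offord factor, and their product is about $1/(k|\sin2\varphi|)$. Integrating over $\varphi$ gives the logarithm.

The sign function is an infinite sum of Gaussian superpositions of waves, one for each dyadic scale. The bounds decay geometrically until the weights come close to a lattice. They decay again once the scale is fine enough to resolve the deviations from that lattice. There may be arbitrarily many scales in between. We combine all of those into one superposition with two frequency variables, one for the lattice and one for the deviations.

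## 5 CONCLUSION AND FUTURE DIRECTIONS

We determined, up to absolute constants, how much Fourier weight a threshold unit can have in any window of levels. We also found the corresponding single-level bound for ReLU units. For parity learning by (1), the best hidden layer improves on Boolean weights by a factor of order $\sqrt k\log k$.

Theorem 4.2 concerns a frozen hidden layer and a fixed learning rate. Its lower bound comes from a bound on the norm of the output weights, and that norm bound holds for any training method. We have not determined the leading constant in Theorem 4.1. It would also be interesting to find the analogue of Theorem 4.5 for polynomial threshold functions.

## REFERENCES

E. Abbe, E. Cornacchia, J. Hązła, and D. Kougang-Yombi. Learning high-degree parities: the crucial role of the initialization. arXiv:2412.04910, 2024.

Anonymous. Learning Boolean functions with neural networks. Manuscript under double-blind review, n.d.

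B. Barak, B. Edelman, S. Goel, S. Kakade, E. Malach, and C. Zhang. Hidden progress in deep learning: SGD learns parities near the computational limit. *NeurIPS*, 2022.

I. Benjamini, G. Kalai, and O. Schramm. Noise sensitivity of Boolean functions and applications to percolation. *Publ. Math. IHÉS*, 90, 1999.

A. De, I. Diakonikolas, and R. Servedio. A robust Khintchine inequality, and algorithms for computing optimal constants in Fourier analysis and high-dimensional geometry. *SIAM J. Discrete Math.*, 30, 2016.

B. Edelman, S. Goel, S. Kakade, E. Malach, and C. Zhang. Pareto frontiers in neural feature learning: data, compute, width, and luck. arXiv:2309.03800, 2023.

C.-G. Esseen. On the Kolmogorov–Rogozin inequality for the concentration function. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 5, 1966.

X. Fang and T. Wang. A two-regime Khintchine inequality and an improved bound on the degree-1 Fourier weight for linear threshold functions. arXiv:2608.27908, 2026.

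C. Gotsman and N. Linial. Spectral properties of threshold functions. *Combinatorica*, 14, 1994.

G. Halász. Estimates for the concentration function of combinatorial number theory and probability. *Period. Math. Hungar.*, 8, 1977.

N. Keller and O. Klein. Biased halfspaces, noise sensitivity, and local Chernoff inequalities. *Discrete Analysis*, 2019.

R. O'Donnell. *Analysis of Boolean Functions*. arXiv edition, 2021.

Y. Peres. Noise stability of weighted majority. arXiv:math/0412377, 2004.

J. Pitman. Probabilistic bounds on the coefficients of polynomials with only real zeros. *J. Combin. Theory Ser. A*, 77, 1997.

M. Rudelson and R. Vershynin. The Littlewood–Offord problem and invertibility of random matrices. *Adv. Math.*, 218, 2008.

R. Servedio. Every linear threshold function has a low-weight approximator. *Comput. Complexity*, 16, 2007.

I. Shoshani and O. Shamir. Hardness of learning fixed parities with neural networks. arXiv:2501.00817, 2025.

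T. Tao and V. Vu. Inverse Littlewood–Offord theorems and the condition number of random discrete matrices. *Ann. of Math.*, 169, 2009.

R. Vershynin. Invertibility of symmetric random matrices. *Random Structures & Algorithms*, 44, 2014.

## A APPENDIX

Throughout, $A=\{k,\dots,k+\ell-1\}$ and $\Phi=\Phi(k,\ell)$. The variables $Z,Z'$ are independent standard normals. We first record a classical estimate.

**Lemma A.1.** *Let $X_j$ be finitely many real random variables, with any dependence. Suppose $X_j\bmod\pi$ has density at most $v_j^{-1/2}$, and put $V=\sum_jv_j$. Then for $\beta>0$,*
$$\mathbb E\exp\Big(-\beta\sum_j\sin^2X_j\Big)\le C(\beta V)^{-1/2}.$$

*Proof.* Apply Hölder's inequality with exponents $V/v_j$. Each resulting expectation is at most $v_j^{-1/2}\int_0^\pi e^{-(\beta V/v_j)\sin^2y}dy\le C(\beta V)^{-1/2}$. □

For a nonconstant Gaussian $X_j$ we may take $v_j=\min(1,\operatorname{Var}X_j)$. If $X_j$ is uniform on an interval of length at least $\pi$, we may take $v_j=1$.

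Let $J\subset[n]$, and let $\Gamma$ be a centered, possibly degenerate, Gaussian vector in $\mathbb R^J$. Put
$$V(\Gamma)=\sum_{j\in J}\min(1,\operatorname{Var}\Gamma_j),\qquad Q(\Gamma)=\mathbb E\exp\Big(-\frac18\sum_{j\in J}\sin^2\Gamma_j\Big).$$
Call $F$ a *$(\Gamma,K)$ function* if
$$F(x)=e^{h\cdot x_J}\,\mathbb E\big[e^{i\Gamma\cdot x_J/\sqrt2}\,G(x_{J^c})\big].$$
Here $h\in\mathbb R^J$ is fixed with $\|h\|_2\le1$, and $G$ is a random function with $|G|\le K$ that may depend on $\Gamma$.

**Lemma A.2.** *If $\ell\le\sqrt k$ and $V(\Gamma)\ge k/200$, then every $(\Gamma,K)$ function satisfies*
$$W^A[F]\le CK^2\,\Phi\,\sqrt k\,Q(\Gamma)\le C'K^2\Phi.$$

*Proof.* Let $T_\varphi$ be the unitary operator with $T_\varphi\chi_S=e^{2i\varphi|S|}\chi_S$. Take an independent copy $(\Gamma',G')$ of $(\Gamma,G)$, and put $a=\Gamma/\sqrt2$ and $b=\Gamma'/\sqrt2$. Then $u=a-b$ and $v=a+b$ are independent copies of $\Gamma$. Since $T_\varphi$ is a tensor product,
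$$\langle T_\varphi F,F\rangle=\mathbb E\Big[\langle T_\varphi G,G'\rangle\prod_{j\in J}\kappa_j\Big],$$
where $|\langle T_\varphi G,G'\rangle|\le K^2$ and
$$\begin{aligned}\kappa_j&=\cos(a_j-ih_j)\cos(b_j+ih_j)+e^{2i\varphi}\sin(a_j-ih_j)\sin(b_j+ih_j)\\&=e^{i\varphi}\big(\cos\varphi\cos(u_j-2ih_j)-i\sin\varphi\cos v_j\big).\end{aligned}$$
Let $\beta_j=\cos^2\varphi\sin^2u_j+\sin^2\varphi\sin^2v_j$. When $h_j=0$ we have $|\kappa_j|=\sqrt{1-\beta_j}$. In general $|\cos(u_j-2ih_j)-\cos u_j|\le C(|h_j\sin u_j|+h_j^2)$, so
$$|\kappa_j|\le1-\beta_j/2+C|h_j|\sqrt{\beta_j}+Ch_j^2\le\exp(-\beta_j/4+C'h_j^2).$$
The independence of $u$ and $v$ now gives
$$|\langle T_\varphi F,F\rangle|\le CK^2\ \mathbb Ee^{-\frac14\cos^2\varphi\sum_j\sin^2\Gamma_j}\ \mathbb Ee^{-\frac14\sin^2\varphi\sum_j\sin^2\Gamma_j}.$$
Put $\eta=\min(|\cos\varphi|,|\sin\varphi|)$. One of these expectations is at most $Q(\Gamma)$. By Lemma A.1, the other is at most $C\min(1,1/(\eta\sqrt k))$.

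Finally, $P_A=\frac1\pi\int_0^\pi\big(\sum_{j\in A}e^{-2ij\varphi}\big)T_\varphi\,d\varphi$, and the sum has modulus at most $\min(\ell,1/\eta)$. Hence
$$W^A[F]\le CK^2Q(\Gamma)\int_0^1\min\Big(\ell,\frac1\eta\Big)\min\Big(1,\frac1{\eta\sqrt k}\Big)d\eta\le CK^2Q(\Gamma)\frac\ell{\sqrt k}\Big(2+\log\frac{\sqrt k}\ell\Big).$$
This proves the first inequality. The second follows from Lemma A.1. □

### A.1 THE UPPER BOUND IN THEOREM 4.5

Let $f=\operatorname{sign}(H)$ with $H=w\cdot x-\theta$. By Fact 3.1 we may assume $\ell\le\sqrt k$. We may also assume that $k$ is large and $n\ge k$.

Lower $\theta$ slightly so that $H$ has no zero on the cube. Small perturbations of $w$ then preserve $f$. After reflecting and permuting coordinates, we may therefore assume that $w_1>\dots>w_n>0$ are linearly independent over $\mathbb Q$.

Define a smoothed sign function and its dyadic pieces by
$$s(y)=\operatorname{erf}(y/2)=\frac1\pi\int_{\mathbb R}\frac{\sin ty}te^{-t^2}dt,\qquad s_R=s(RH),\qquad\Delta_R=s_R-s_{R/2}.$$
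Write
$$\mu(t)=\sum_j\sin^2(tw_j),\quad V(R)=\sum_j\min(1,R^2w_j^2),\quad Q(R)=\mathbb Ee^{-\mu(RZ)/8},\quad q(R)=\sqrt k\,Q(R).$$

**Lemma A.3.** *For $R>0$ the following hold.*

*1.) $Q(R)$ is nonincreasing and $RQ(R)$ is nondecreasing.*

*2.) $Q(R)\le\frac CR\int_0^Re^{-\mu(t)/8}dt$.*

*3.) $\|f-s_R\|^2\le Q(R)$.*

*4.) $q(R)\le C\sqrt{k/V(R)}$. If $V(R)\ge k/200$, then $\|P_A\Delta_R\|\le C\sqrt{\Phi\,q(R)}$.*

*Proof.* Let $U_p$ be the difference of two independent Poisson variables of mean $p/32$. Then
$$\mathbb Ee^{\zeta U_p}=e^{p(\cosh\zeta-1)/16}\quad(\zeta\in\mathbb C),\qquad \mathbb Ee^{2iyU_p}=e^{-p\sin^2y/8}.\tag{2}$$
Thus $e^{-\mu(t)/8}$ is the characteristic function of a real random variable $\xi$, and $Q(R)=\mathbb Ee^{-R^2\xi^2/2}$ is nonincreasing. Also $RQ(R)=(2\pi)^{-1/2}\int e^{-\mu(t)/8}e^{-t^2/2R^2}dt$ is nondecreasing. This proves 1.).

For 2.), put $y=R\xi$ and take expectations in
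$$e^{-y^2/2}\le C\,\frac{4(y-\sin y)}{y^3}=C\int_{-1}^1(1-|t|)^2e^{ity}dt.$$

For 3.), the bound $|\operatorname{sign}(y)-s(y)|\le e^{-y^2/4}$ gives
$$\|f-s_R\|^2\le\mathbb E_xe^{-R^2H^2/2}=\mathbb E_Z\mathbb E_xe^{iRZH}\le\mathbb E_Z\prod_j|\cos(RZw_j)|\le Q(R).$$

For 4.), the formula
$$\Delta_R=\frac1{\pi i}\int_{\mathbb R}e^{itRH}\,\frac{1-e^{-3t^2}}t\,e^{-t^2}dt$$
shows that $\Delta_R$ is an $(RZw,C)$ function. Apply Lemmas A.1 and A.2. □

Choose $R_0$ with $V(R_0)=k/8$. A *scale* is a number $2^aR_0$ with $a$ a nonnegative integer, and all sums over $R$ below run over scales. We prove $\|P_Af\|\le C\sqrt\Phi$ in four steps.

**Step 1: coarse scales.** Split the integral for $s_{R_0}$ at $|t|=1$. The part with $|t|>1$ is an $(R_0Zw,C)$ function, so Lemma A.2 applies to it.

For $|t|\le1$, use Fact 3.3 with $a=tR_0w$. At most $k/8$ coordinates have $R_0w_j\ge1$. The Bernoulli variables of the remaining coordinates have total mean at most $t^2k/8$, and their sum is at least $k/2$ whenever $B_a\ge k$. Chernoff's bound gives
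$$\|P_A\sin(tR_0H)\|\le(et^2/4)^{k/4}.$$
Integrating against $dt/|t|$ gives at most $C(e/4)^{k/4}$. Hence $\|P_As_{R_0}\|\le C\sqrt\Phi$.

Let $d=\lfloor k/16\rfloor$, and let $R_1$ be the least scale with $R_1w_d\ge\pi$. For $R_0\le R\le1/w_d$,
$$V(R)\ge R^2\sum_{j>d}w_j^2\ge(R/R_0)^2\big(V(R_0)-d\big)\ge(R/R_0)^2k/16.$$
So $q(R)\le CR_0/R$ in this range. At most three further scales lie in $(R_0,R_1]$, and they have $q(R)\le C$. Summing the bounds of Lemma A.3(4) gives $\|P_As_{R_1}\|\le C\sqrt\Phi$.

Rescale $w$ and $\theta$ so that $R_1=1$. From now on the scales are powers of two and $w_1,\dots,w_d\ge\pi$.

**Step 2: scales before the first return.** Define
$$N=\inf\{t\ge1:\mu(t)\le8\log(2t)\}\in[1,\infty].$$
For $1\le t<N$ we have $e^{-\mu(t)/8}\le(2t)^{-1/2}e^{-\mu(t)/16}$. Lemma A.1, applied to the first $d$ weights, shows that $e^{-\mu/16}$ has integral at most $C/\sqrt k$ over every unit interval. Thus $\int_0^Re^{-\mu/8}\le C\sqrt{R/k}$ for $1\le R\le N$. Parts 1.) and 2.) of Lemma A.3 give
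$$q(R)\le C\min(R,N)^{-1/2}\qquad(R\ge1).\tag{3}$$
In particular, $\sum_{1<R\le N}\|P_A\Delta_R\|\le C\sqrt\Phi$.

If $N\ge k$, stop at the scale $R\in(k/2,k]$. There $\|f-s_R\|^2\le C/k\le C\Phi$, and the proof is complete. Assume from now on that $N<k$.

**Step 3: fine scales.** Put
$$D=\sqrt{\log(2N)},\qquad\lambda_0=\pi/N,\qquad p=\lfloor d/6\rfloor\ge k/200,\qquad\rho_0=\lambda_0D/\sqrt p.$$
For $j\le d$, let $\nu_j$ be an integer nearest to $w_j/\lambda_0$. Then $\nu_j\ge1$. Since $|\sin\pi y|\ge2\operatorname{dist}(y,\mathbb Z)$,
$$\sum_{j\le d}(w_j/\lambda_0-\nu_j)^2\le\mu(N)/4\le2D^2.$$
At most $2p$ terms exceed $D^2/p$. So there is a set $I\subset[d]$ of size $3p$ on which $|w_j-\lambda_0\nu_j|\le\rho_0$. Define
$$\rho=\min_{J\subset I,\ |J|=p}\ \min_{\lambda\in\mathbb R}\ \max_{j\in J}|w_j-\lambda\nu_j|,\qquad\omega=\rho\sqrt p.\tag{4}$$
Then $\rho\le\rho_0$, and rational independence gives $\rho>0$. We claim that
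$$Q(1/\rho)\le CD/k.\tag{5}$$

By (4), for each $j\in I$ fewer than $p$ indices $j'\in I$ satisfy $|w_{j'}-\nu_{j'}w_j/\nu_j|<\rho$. We can therefore greedily choose $p$ disjoint pairs $(j,j')$ in $I$ with
$$|w_{j'}-\nu_{j'}w_j/\nu_j|\ge\rho.\tag{6}$$
Apply Hölder's inequality over these pairs and use (2). For one of the pairs we obtain
$$Q(1/\rho)\le\mathbb E\exp\Big(-\frac p8\Big[\sin^2\frac{Zw_j}\rho+\sin^2\frac{Zw_{j'}}\rho\Big]\Big)=\mathbb E\exp\Big(-\frac{2(U_pw_j+U_p'w_{j'})^2}{\rho^2}\Big),\tag{7}$$
where $U_p'$ is an independent copy of $U_p$.

Fourier inversion in (2) along $\operatorname{Re}\zeta=\pm p^{-1/2}$, with $\operatorname{Re}\cosh(\tau+iy)\le\cos y+\cosh\tau-1$, gives
$$\Pr[U_p=u]\le Cp^{-1/2}e^{-|u|/\sqrt p}.$$
For integers $u,u'$, put $L=u\nu_j+u'\nu_{j'}$ and $y=(uw_j+u'w_{j'})/\rho$. We have $\lambda_0|L|\le\rho|y|+\rho_0(|u|+|u'|)$, and hence
$$|L|/D\le|y|+(|u|+|u'|)/\sqrt p.$$
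The contribution of $(u,u')$ to (7) is thus at most $Cp^{-1}e^{-|L|/D}e^{|y|-2y^2}$.

For fixed $L$, the integer $u'$ determines $u$, and
$$\rho y=Lw_j/\nu_j+u'(w_{j'}-\nu_{j'}w_j/\nu_j).$$
By (6), the corresponding values of $y$ are at least one apart. Summing over them, and then over $L\in\mathbb Z$, gives at most $CD/p$. This proves (5).

Let $R_*$ be the power of two in $[1/\rho,2/\rho)$. For large $k$ we have $R_*\ge N\sqrt p/(\pi D)>N$. Since $D\le\sqrt{\log 2k}$, Lemma A.3 and (5) give
$$\|f-s_{R_*}\|^2\le CD/k\le C\Phi.$$
They also give $q(R)\le CD/(R\omega)$ for all $R\le R_*$. Taking the geometric mean of this bound and (3), we get
$$\sum_{\substack{N<R\le R_*\\R\ge1/\omega}}\sqrt{q(R)}\le CN^{-1/8}D^{1/4}\sum_{R\ge1/\omega}(R\omega)^{-1/4}\le C.$$
These scales therefore contribute at most $C\sqrt\Phi$.

**Step 4: intermediate scales.** Only the scales $N<R<1/\omega$ remain. If there are any, their pieces sum to $\psi(H)$, where
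$$\psi(y)=s(R''y)-s(R'y),\qquad N/2<R'<R''<1/\omega.$$
Let $J$ and $\lambda$ attain the minimum in (4). Since $\nu_j\ge1$, we have $|\lambda-\lambda_0|\le2\rho_0\le\lambda_0/2$ for large $k$. Thus $R'\lambda\ge\pi/4$.

Put $h=(w_J-\lambda\nu_J)/\omega$, so that $\|h\|_2\le1$. Then
$$H=\lambda\,(\nu_J\cdot x_J)+\omega\,(h\cdot x_J)+Y,$$
where $Y$ depends only on $x_{J^c}$. For $l\in\mathbb Z$ define
$$\psi_{l,Y}(y)=\frac{\psi(\lambda l+\omega y+Y)}{\cosh y}.$$
Because $\omega R''<1$, we have $\omega^r|\psi^{(r)}(y)|\le Ce^{-(R'y)^2/8}$ for $r=0,1,2$. Because $R'\lambda\ge\pi/4$, these bounds have bounded sums over every translate of $\lambda\mathbb Z$. It follows that, uniformly in $Y$,
$$\sum_l\big(|\psi_{l,Y}(y)|+|\psi_{l,Y}''(y)|\big)\le Ce^{-|y|}.$$
The Fourier transforms on $\mathbb R$ therefore satisfy $\sum_l|\widehat{\psi_{l,Y}}(\tau)|\le C/(1+\tau^2)$.

Now
$$\psi(H)=\cosh(h\cdot x_J)\sum_l\mathbf 1(\nu_J\cdot x_J=l)\,\psi_{l,Y}(h\cdot x_J).$$
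Fourier inversion on $\mathbb Z\times\mathbb R$ turns this into
$$\psi(H)=\cosh(h\cdot x_J)\int_{\mathbb R}\int_{-\pi}^{\pi}e^{i(t\nu_J+\tau h)\cdot x_J}\,\frac{G_{t,\tau}(x_{J^c})}{1+\tau^2}\,dt\,d\tau,\qquad|G_{t,\tau}|\le C.$$
Substitute $(1+\tau^2)^{-1}=\int_0^\infty e^{-v}e^{-v\tau^2}dv$, and note that $\mathbf 1(|t|\le\pi)\le Ce^{-t^2}$. We obtain $\psi(H)=\int_0^\infty e^{-v}F_v\,dv$. Splitting $\cosh$ into two exponentials, each $F_v$ is a sum of two $(\Gamma_v,Cv^{-1/2})$ functions, where
$$\Gamma_v=Z\nu_J+v^{-1/2}Z'h.$$
Every coordinate of $\Gamma_v$ has variance at least one, so $V(\Gamma_v)=p\ge k/200$. Lemma A.2 gives
$$\|P_A\psi(H)\|\le C\sqrt\Phi\int_0^\infty e^{-v}v^{-1/2}dv\le C\sqrt\Phi.$$

The four steps cover every term of $f=s_1+\sum_{1<R\le R_*}\Delta_R+(f-s_{R_*})$. Hence $W^A[f]\le C\Phi$. □

### A.2 THE LOWER BOUND IN THEOREM 4.5, AND THE EXAMPLES

*Proof of the lower bound.* For bounded $k$, the conjunction of $k$ bits suffices. For large $k$ it is enough to treat $\ell\le\sqrt k/(4M)$, where $M\ge1$ is an absolute constant chosen below. Indeed, $W^A$ increases with $\ell$, and $\Phi$ already has its maximal order $k^{-1/2}$ at the end of this range.

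Fix a nonzero, smooth, even function $\phi\ge0$ supported in $[-1/2,1/2]$. Put $p_j=\big(\int\phi(y)\cos(jy)\,dy\big)^2$ for $j\in\mathbb Z$. Then $p_1>0$, and $p_j$ decays faster than any power of $j$. Normalize $\phi$ so that $p_1+p_3+p_5+\dots=1$.

The series $\sum_{j\in\mathbb Z}p_je^{iju}$ is a multiple of the periodization of $\phi*\phi$. It therefore vanishes at $u=\pi+2y$ for $|y|\le1$. Subtracting this from its value at $y=0$ gives
$$\sum_{j\ge1}(-1)^jp_j\sin^2(jy)=0\qquad(|y|\le1).\tag{8}$$

Let $w$ have $k_j=\lfloor kp_j\rfloor$ entries equal to $j$ for each $j\ge2$. Add $k_1$ entries equal to $1$, so that exactly $k$ entries are odd. Then $k_1\ge kp_1$ and $\|w\|_2^2\asymp k$. For $j\ge2$ we have $|k_j-kp_j|\le\sqrt{kp_j}$, and $|k_1-kp_1|$ is at most the sum of these errors. Consequently
$$\sum_{j\ge1}j^2|k_j-kp_j|\le C\sqrt k.\tag{9}$$

Let $t=\pi/2+y$ with $0<y\le1/2$. Then $\sin^2(jt)$ equals $1-\sin^2(jy)$ for odd $j$, and $\sin^2(jy)$ for even $j$. By (8) and (9), the variable $B_{tw}$ of Fact 3.3 satisfies
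$$|\mathbb EB_{tw}-k|\le C\sqrt k\,y^2,\qquad\operatorname{Var}B_{tw}=\frac14\sum_jk_j\sin^2(2jy)\asymp ky^2.$$
Suppose also that $y\ge M\ell/\sqrt k$. Every point of $A$ is then within $C$ standard deviations of the mean, with $C$ independent of $M$, and the variance is at least $cM^2$. For $M$ large, Fact 3.2 gives $\Pr[B_{tw}\in A]\ge c\ell/(\sqrt k\,y)$.

For $\theta\in\mathbb Z$ let $E_\theta=\mathbf 1(w\cdot x=\theta)$. Since $e^{itw\cdot x}=\sum_\theta e^{it\theta}E_\theta$, Parseval's identity in $t$ gives
$$\sum_\theta W^A[E_\theta]=\frac1{2\pi}\int_{-\pi}^\pi\Pr[B_{tw}\in A]\,dt\ge\frac{c\ell}{\sqrt k}\log\frac{\sqrt k}{2M\ell}\ge c'\sqrt k\,\Phi.\tag{10}$$

It remains to localize $\theta$. With $h=\operatorname{sign}(\theta)w/\|w\|_2$, we have
$$E_\theta=e^{-|\theta|/\|w\|_2}\,e^{h\cdot x}\,\frac1{2\pi}\int_{-\pi}^\pi e^{it(w\cdot x-\theta)}dt.$$
So $E_\theta$ is a $(Zw,Ce^{-|\theta|/\|w\|_2})$ function, and $V(Zw)\ge k$. Lemma A.2 gives $W^A[E_\theta]\le C\Phi e^{-c|\theta|/\sqrt k}$.

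For a large constant $M'$, the terms with $|\theta|>M'\sqrt k$ thus sum to at most half the right side of (10). One of the remaining $O(\sqrt k)$ terms is at least $c\Phi$. Finally,
$$2E_\theta=\operatorname{sign}(w\cdot x-\theta)-\operatorname{sign}(w\cdot x-\theta-1),$$
so one of these two threshold units has $W^A\ge c\Phi$. □

*Proof of Example 4.4.* For an integer $H$ we use the identities
$$\operatorname{sign}(H)=\frac1\pi\int_0^\pi\frac{\sin tH}{\sin t}dt\quad(H\text{ odd}),$$
$$\mathbf 1(H=0)=\frac1\pi\int_0^\pi\cos tH\,dt,\qquad|H|=\frac1\pi\int_0^\pi\frac{1-\cos tH}{\sin^2t}dt\quad(H\text{ even}).\tag{11}$$
Note that $H_k\equiv k\pmod2$. For even $k$, the even parts of $\operatorname{sign}(H_k)$ and $\operatorname{ReLU}(H_k)$ are $\mathbf 1(H_k=0)$ and $|H_k|/2$. For odd $k$, the odd part of $\operatorname{ReLU}(H_k+1)$ is $(H_k+\operatorname{sign}H_k)/2$.

Put $p=\lfloor k/4\rfloor$ and let $1\le j\le\sqrt k$. Let $S$ contain $k-j$ coordinates of weight one and $j$ coordinates of weight two. Then
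$$\mathbb E[\chi_Se^{itH_k}]=i^k\,2^j\sin^kt\,\cos^{2j}t\,\cos^{p-j}(2t).$$
Substitute $t=\pi/2+y$. In each case there is $r\in\{0,1,2\}$ such that the coefficient on $S$ has magnitude at least $2^j|I_j|/(2\pi)$, where
$$I_j=\int_{-\pi/2}^{\pi/2}\cos^{k-r}y\,\sin^{2j}y\,\cos^{p-j}(2y)\,dy.$$

The integrand is nonnegative for $|y|\le\pi/4$. Elsewhere its magnitude is at most $2^{1-k/2}$.

On the interval $\sqrt{j/k}\le y\le\sqrt{j/k}+k^{-1/2}$, both $ky^4$ and $jy^2$ are bounded. There the integrand is at least $cy^{2j}e^{-ky^2}$. The logarithm of $y^{2j}e^{-ky^2}$ is stationary at the left endpoint and has second derivative at least $-4k$ on the interval. Hence, for large $k$,
$$I_j\ge ck^{-1/2}\Big(\frac j{ek}\Big)^j-C2^{-k/2}\ge c'k^{-1/2}\Big(\frac j{ek}\Big)^j.$$
There are $\binom kj\binom pj\ge ck^{2j}4^{-j}/(j!)^2$ such sets $S$. By Stirling's formula, their total weight is at least
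$$\frac ck\cdot\frac{(j/e)^{2j}}{(j!)^2}\ge\frac{c'}{jk}.$$
Summing over $1\le j\le\sqrt k$ proves the claim. □

*Proof of Example 4.3.* We may take $f=\operatorname{sign}(x_1+\dots+x_s-\theta)$. Then $\partial_1f$ is the indicator of a single value of $x_2+\dots+x_s$. Put $a=k-1$ and $b=s-k$. Fourier inversion and symmetry give, for $S\subset[s]$ of size $k$,
$$|\widehat f(S)|\le\frac1\pi\int_0^\pi\sin^at\,|\cos t|^b\,dt=\frac1\pi\operatorname{Beta}\Big(\frac{a+1}2,\frac{b+1}2\Big).$$
By Stirling's formula,
$$\binom{a+b}a\operatorname{Beta}\Big(\frac{a+1}2,\frac{b+1}2\Big)^2\asymp\big((a+1)(b+1)(a+b+1)\big)^{-1/2}.$$
The upper bounds follow from $\binom sk=\frac sk\binom{a+b}a$ and $s\le k(s-k+1)$. When $s=k$ and $\theta=0$, (11) shows that the top coefficient has magnitude at least $\frac1\pi\int_0^\pi\sin^kt\,dt\asymp k^{-1/2}$. □

### A.3 TRAINING GUARANTEES

*Proof of Theorem 4.2.* For 1.) we use the classical perceptron norm argument. Write $\|a\|^2=\frac1m\sum_ua(u)^2$. By (1) and Cauchy–Schwarz,
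$$\|a_{i+1}\|^2\le\|a_i\|^2+\frac1{|X|}\sum_{x\in X}\big(2r_i(x)f_i(x)+r_i(x)^2\big).$$
The summand equals $1-f_i(x)^2$ for the mean squared loss, and is at most $3$ for the hinge loss. So $\|a_t\|^2\le3t$.

Let $W=\max_uW^k[\sigma_u]$. Cauchy–Schwarz, followed by averaging over $S$, gives
$$\mathbb E_S\langle f_t,\chi_S\rangle\le\sqrt{3t}\,\Big(\frac1m\sum_u\mathbb E_S\,\widehat{\sigma_u}(S)^2\Big)^{1/2}\le\Big(3tW\Big/\binom nk\Big)^{1/2}.$$
The hinge loss is at least $1-\langle f_t,\chi_S\rangle$, and the mean squared loss is at least $(1-\langle f_t,\chi_S\rangle)^2$. An expected loss of at most $1/4$ therefore forces $t\ge\binom nk/(12W)$. Theorem 4.1 and Example 4.3 give the three stated bounds.

For 2.), let each unit be $\operatorname{sign}(H_k)$ composed with an independent uniform signed permutation of the $n$ coordinates. Put $\alpha^2=W^k[\operatorname{sign}(H_k)]/\binom nk$. The random signs cancel cross terms between distinct Fourier coefficients, so
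$$\mathbb E\big[\sigma_u(x)\widehat{\sigma_u}(S)\big]=\alpha^2\chi_S(x).$$

As in Anonymous (n.d.), we compare $f_i$ with $i\alpha^2\chi_S$. The first iterate is
$$f_1(x)=\frac1{m^2}\sum_u\sum_{y\in X}\sigma_u(x)\sigma_u(y)\chi_S(y),$$
and its mean is $\alpha^2\chi_S(x)$. Changing one unit or one sample changes it by at most $2/m$. Put $\gamma=\epsilon\alpha^2/2$. By McDiarmid's inequality and a union bound over $x$, we have $\|f_1-\alpha^2\chi_S\|_\infty\le\gamma$ except with probability at most $2^{n+1}e^{-m\gamma^2/4}$. By Example 4.4 and the choice of $m$, this probability is at most $\delta$.

On the good event, let $t=\lfloor(\alpha^2+\gamma)^{-1}\rfloor+1$. For $i<t$ we have $i\chi_Sf_1\le1$ everywhere. By induction every sample is active in the first $t$ steps, and $f_t=tf_1$. Therefore
$$\chi_Sf_t\ge\frac{\alpha^2-\gamma}{\alpha^2+\gamma}\ge1-\epsilon$$
at every point of the cube. Finally, $t\le1+\alpha^{-2}\le C\binom nkk/\log k$ by Example 4.4. □
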